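# How fast to run value iteration: a computation-rate theorem for stability and near-optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When value iteration (VI) runs online, its early policies may drive the plant to states that require still more iterations. We determine how fast the computation must be to catch up. The dynamics are accessed through exact Bellman backups, and guarantees are worst-case over all plants whose stage cost dominates a state measure $\sigma$ and whose optimal cost is at most $\alpha(\sigma)$. Every such class has a critical rate $m^*\in[0,\infty]$ of backups per sampling period. Above it, VI with a parameter-free stopping rule ensures global asymptotic stability. Below it, every algorithm, even an adaptive and randomized one, diverges on some plant. If $\ln^2(\alpha(s)/s)/\ln s\to\kappa$ as $s\to\infty$, then $m^*=e^{\kappa/8}-1$. When $\alpha(s)-s$ is of class $\mathcal K_\infty$, we also find the exact minimax closed-loop cost for every computation schedule. For $\alpha(s)=\gamma s$ and a fixed integer rate, the best worst-case ratio to the optimal cost is quasi-polynomial in $\gamma$, whereas always applying the latest VI policy can be exponentially bad.

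## 1 Introduction

Value iteration builds near-optimal policies by repeating the Bellman backup. Granzotto et al. (2020, 2026) studied when it may be stopped. Under stabilizability and detectability conditions, they related the difference between two successive iterates to the stability and cost of the final policy. Their guarantees start once the stopping criterion is met, and the 2020 paper leaves online algorithms for future work.

Online, the plant does not wait. It is driven by policies that need not be stabilizing, and with nonlinear stabilizability bounds the number of iterations required can increase with the size of the state. The computation is then chasing a moving target, and convergence of VI does not tell us whether it ever catches up.

Our goal is to find the limits of this tradeoff between stability, cost and computation, over all algorithms that use Bellman backups. We keep the assumptions of Granzotto et al. (2020), which can be summarized by one comparison function $\alpha$, and we measure computation by the number of backups. All statements are worst-case over the plants that share $\alpha$.

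- **Stability.** There is a critical number $m^*(\alpha)$ of backups per sampling period for global stabilization. It is zero if $\alpha(s)/s$ grows at most polylogarithmically, and infinite if $\alpha(s)/s$ grows like a positive power. In between, $\alpha(s)=se^{c\sqrt{\ln s}}$ for large $s$ gives $m^*=e^{c^2/8}-1$.
- **A universal rule.** One way of using the ordinary VI iterates works at every rate above $m^*$, without knowing $\alpha$. If $\alpha$ is Hölder at zero, it also gives almost sure convergence for stochastic plants.
- **Performance.** If $\alpha(s)-s$ is of class $\mathcal K_\infty$, the minimax closed-loop cost is given exactly by a scalar equation. For $\alpha(s)=\gamma s$ and a fixed integer rate $m$, the minimax ratio to the optimal cost is $\exp\big((1+o(1))\ln^2\gamma/(2\ln(1+m))\big)$ as $\gamma\to\infty$.
- **The usual scheme.** Always applying the latest policy can incur a ratio exponential in $\gamma/m$. It can also diverge at every integer rate on a class with $m^*=0$.

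Section 2 describes the plants and the model of computation. Section 3 presents the basic obstruction and two stopping rules. The main results are in Section 4, followed by examples in Section 5 and conclusions in Section 6. Section 7 contains the proofs.

**Prior literature.** Heydari (2014) proves stability of online VI when it is initialized with a stabilizing policy, which we do not have. For fixed horizons and linear bounds, Grüne (2009), Grüne et al. (2010) and Köhler et al. (2023) analyse predictive control through worst-case scalar cost sequences. In particular, a horizon of order $\gamma\ln\gamma$ suffices for stability, and one of order $\gamma$ suffices if half of each plan is applied. These results concern particular schemes, as do those on time-distributed optimization (Liao-McPherson et al., 2020). The lower bounds of Goyal and Grand-Clément (2023) and Lee and Ryu (2023) concern offline accuracy and restrict the algorithm by a span condition. Our question is modelled on data-rate theorems (Tatikonda and Mitter, 2004) and on critical growth rates in adaptive control (Guo, 1997).

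Several ingredients are borrowed. Playing VI policies in reverse order appears in Scherrer and Lesner (2012) and is related to multistep predictive control. Locating a cheap stage on an optimal trajectory goes back at least to Grimm et al. (2005). Treating the horizon as a decision variable is standard, see e.g. Alamir (2017). Our lower bound adapts the hidden-chain method of oracle complexity (Nemirovski and Yudin, 1983; Carmon et al., 2020).

**Notation.** The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The identity on $\mathbb R_{\ge0}$ is $\mathbb I$, and $g^{(k)}$ is the $k$-fold composition of $g$.

## 2 Problem Statement

Consider the system and cost
$$x_{k+1}=f(x_k,u_k),\qquad J=\sum_{k=0}^\infty\ell(x_k,u_k),$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathcal U(x_k)$ and $\ell\ge0$. The optimal value function is $V_\infty$, and the Bellman operator is
$$TW(x):=\min_{u\in\mathcal U(x)}\{\ell(x,u)+W(f(x,u))\}.$$
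VI starts from $V_0(x):=\min_u\ell(x,u)$, which does not involve $f$. Its $n$-th backup returns $V_n:=TV_{n-1}$ and a minimizing policy $h_n$, so that
$$V_n(x)=\ell(x,h_n(x))+V_{n-1}(f(x,h_n(x))).\tag{1}$$

Fix $\alpha\in\mathcal K_\infty$ with $\alpha\ge\mathbb I$.

**Standing Assumption.** The minima defining $V_0,V_1,\dots$ are attained. There is a continuous $\sigma:\mathbb R^{n_x}\to\mathbb R_{\ge0}$ such that $\sigma(x)\le\ell(x,u)$ and $V_\infty(x)\le\alpha(\sigma(x))$ for all $x$ and all $u\in\mathcal U(x)$. $\square$

We write $\mathcal P(\alpha)$ for the class of such plants $(f,\mathcal U,\ell,\sigma)$. The conditions $\alpha_W(\sigma)\le\ell$ and $V_\infty\le\overline\alpha_V(\sigma)$ of Granzotto et al. (2020) take this form after renaming $\alpha_W\circ\sigma$ as $\sigma$, with $\alpha=\overline\alpha_V\circ\alpha_W^{-1}$. Since $V_n$ is the optimal cost over $n+1$ stages,
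$$\sigma\le V_0\le V_n\le V_\infty\le\alpha(\sigma).\tag{2}$$

Plants are deterministic unless stated otherwise. A *stochastic plant with bound $\alpha$* has dynamics $f(x_k,u_k,w_k)$ with i.i.d. disturbances $w_k$, and satisfies the Standing Assumption with expectations in $T$ and $V_\infty$. We assume that its data, iterates and policies are Borel. Then (2) still holds, and (1) holds with an expectation on its last term.

A *schedule* is a nondecreasing sequence $(d_k)_{k\ge0}$ of positive integers. It has *rate* $m$ if $d_k/k\to m$. A constant schedule describes offline computation.

**Definition 1.** An *algorithm with schedule $(d_k)$* knows $\mathcal U,\ell,\sigma,\alpha$ and observes the state. Its only other access to $f$ is through backups. In a backup, it submits any function $W:\mathbb R^{n_x}\to\mathbb R$ and receives $TW$ and a minimizing policy on the whole state space. For finite sets of integer inputs, the least minimizer is returned. Exactly $d_k$ backups have been made when $u_k$ is chosen. Queries and inputs may depend measurably on all past information and on a random seed. $\square$

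Memory and all other computations are free, and no span condition is imposed.

**Definition 2.** A deterministic algorithm *stabilizes* $\mathcal P(\alpha)$ if there is $\beta\in\mathcal{KL}$ such that $\sigma(x_k)\le\beta(\sigma(x_0),k)$ for all plants in $\mathcal P(\alpha)$, all $x_0$ and all $k\geq 0$.

A schedule is *too slow* for $\mathcal P(\alpha)$ if, for every algorithm with that schedule and every $\varepsilon\in(0,1)$, some plant in $\mathcal P(\alpha)$ and some $x_0$ give $\sigma(x_k)\to\infty$ with probability at least $1-\varepsilon$. $\square$

Time zero is the instant at which the controller is switched on.

## 3 Stopping rule design

### 3.1 Key observation

At time $k$, VI can exhibit $d_k+1$ stages of total cost at most $\alpha(\sigma(x_k))$. We therefore call a nonnegative sequence $(s_k)$ *compatible* with $\alpha$ and $(d_k)$ if
$$s_k+s_{k+1}+\dots+s_{k+d_k}\le\alpha(s_k)\qquad\text{for all }k\ge0.\tag{3}$$
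No use of the backups can rule out any such sequence.

**Proposition 1.** Let $(s_k)$ be compatible and $\varepsilon\in(0,1)$. For every algorithm with schedule $(d_k)$, there are a plant in $\mathcal P(\alpha)$ on $\mathbb R^2$, with finite input sets, and a state $x_0$ such that, with probability at least $1-\varepsilon$,
$$\sigma(x_k)=\ell(x_k,u_k)=s_k\qquad\text{for all }k\ge0.\qquad\square$$

The next two rules run ordinary VI and store its iterates. They only decide which stored policy to apply.

### 3.2 The replay rule

Time is divided into epochs $j=1,2,\dots$ starting at times $k_j$, with $k_1=0$. At time $k_j$, set
$$n_j:=d_{k_j},\qquad v_j:=V_{n_j}(x_{k_j}).$$
Apply $h_{n_j},h_{n_j-1},\dots$ in this order, one per time step. Stop at the first integer $i$ such that
$$i>\Big(1-\frac1j\Big)n_j\qquad\text{and}\qquad V_0(x_{k_j+i})\le\frac{j^3v_j}{n_j},\tag{4}$$
and at $i=n_j$ at the latest. The next epoch starts at $k_{j+1}:=k_j+i$. The rule uses neither $\alpha$ nor $\sigma$.

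**Proposition 2.** For a plant in $\mathcal P(\alpha)$, the cost incurred in epoch $j$ is at most $v_j$, and
$$\sigma(x_{k_{j+1}})\le\frac{j^3v_j}{n_j}\le\frac{j^3}{n_j}\,\alpha(\sigma(x_{k_j})).\tag{5}$$
For a stochastic plant with bound $\alpha$, almost surely, for all large $j$, the cost of epoch $j$ is at most $j^2v_j$ and (5) holds. $\square$

### 3.3 The budget rule

Given $v\ge0$, a *budget for $v$* is a nonnegative sequence $(b_k)$ such that
$$\alpha(b_0)=v,\qquad b_k+\dots+b_{k+d_k}=\alpha(b_k)\quad\text{for all }k\ge0.\tag{6}$$
The budget rule applies $u_k=h_{\nu_k}(x_k)$, where
$$\nu_k\in\operatorname*{arg\,min}_{1\le n\le d_k}\ \sum_{i=1}^n\big(V_i(x_k)-V_{i-1}(x_k)-b_{k+i}\big).\tag{7}$$
The criterion of Granzotto et al. (2020) compares one increment $V_i-V_{i-1}$ with a tolerance. Rule (7) accumulates these comparisons and stops where the balance is most favourable.

## 4 Main results

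### 4.1 Stability

Let $D:[1,\infty)\to(0,\infty)$ be such that $D(t)/t$ is nondecreasing. Starting from $t_1=1$, consider
$$t_{j+1}=t_j+D(t_j),\qquad B_{j+1}=\frac{\alpha(B_j)}{D(t_j)}.\tag{8}$$
We say that $D$ *outruns* $\alpha$ if $B_j\to0$ for every $B_1\ge0$. This scalar recursion decides whether stabilization is possible, up to an arbitrarily small relative change in computing speed.

**Theorem 1.** Let $D$ be as above and let $(d_k)$ be a schedule.

(i) Suppose that $D$ outruns $\alpha$ and $\liminf_k d_k/D(k+1)>1$. Then the replay rule stabilizes $\mathcal P(\alpha)$. If in addition $\alpha(s)=O(s^\eta)$ as $s\to0$ for some $\eta>0$, then for every stochastic plant with bound $\alpha$ and every $x_0$, the rule gives $J<\infty$ and $\sigma(x_k)\to0$ almost surely.

(ii) Suppose that $D$ does not outrun $\alpha$ and $\limsup_k d_k/D(k+1)<1$. Then the schedule is too slow for $\mathcal P(\alpha)$. $\square$

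Both conditions are asymptotic, so no fixed amount of offline computation changes the outcome. Taking $D$ linear gives our central result. Define
$$m^*(\alpha):=\inf\{m>0:\ t\mapsto mt\text{ outruns }\alpha\}\in[0,\infty].$$

**Theorem 2 (computation-rate theorem).** Let the schedule have rate $m\in(0,\infty)$. If $m>m^*(\alpha)$, the conclusions of Theorem 1(i) hold. If $m<m^*(\alpha)$, the schedule is too slow for $\mathcal P(\alpha)$. Moreover,
$$e^{\kappa_-/8}-1\ \le\ m^*(\alpha)\ \le\ e^{\kappa_+/8}-1,\tag{9}$$
where $\kappa_-,\kappa_+\in[0,\infty]$ are the lower and upper limits of $\ln^2(\alpha(s)/s)/\ln s$ as $s\to\infty$. $\square$

During an epoch, the available horizon is multiplied by about $1+m$, while $\sigma$ may be multiplied by about $\alpha(\sigma)/(\sigma n_j)$. Theorem 2 says which effect wins.

For superlinear powers, no finite rate is enough. Theorem 1 then identifies the growth that the schedule needs.

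**Corollary 1.** Suppose that $\alpha(s)=\Theta(s^p)$ as $s\to\infty$ with $p>1$, and that $d_k=\Theta(k^r)$. If $r\ge p$, the replay rule stabilizes $\mathcal P(\alpha)$. If $r<p$, the schedule is too slow. $\square$

### 4.2 Optimal performance guarantees

For a given schedule, the best cost that can be guaranteed from states of optimal cost at most $v$ is
$$\Phi(v):=\inf_{\text{algorithms}}\ \sup\big\{\mathbb E J:\ \text{plant in }\mathcal P(\alpha),\ V_\infty(x_0)\le v\big\}.$$
The expectation is over the seed of the algorithm.

**Theorem 3.** Suppose that $\alpha-\mathbb I\in\mathcal K_\infty$. For every schedule and every $v\ge0$, a budget for $v$ exists, and any such budget satisfies
$$\Phi(v)=\sum_{k=0}^\infty b_k\in[0,\infty].$$
For every plant in $\mathcal P(\alpha)$ and every $x_0$ with $V_{d_0}(x_0)\le v$, the budget rule gives $J\le\Phi(v)$ and $\sigma(x_k)\le\alpha(b_k)$ for all $k$. $\square$

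The controller may choose $v=V_{d_0}(x_0)$, which is available at time zero. It then achieves $J\le\Phi(V_\infty(x_0))$ from every state. Ordinary VI iterates therefore suffice for exact minimax optimality.

Now let $\alpha=\gamma\mathbb I$ with $\gamma>1$. Equation (6) is linear, so $\Phi(v)=Rv$ for a constant $R$, the minimax ratio of closed-loop to optimal cost.

**Theorem 4.** Let $\alpha=\gamma\mathbb I$ and $d_k=m(k+1)$, for a fixed integer $m\ge1$. As $\gamma\to\infty$,
$$\ln R=\frac{\ln^2\gamma}{2\ln(1+m)}+O(\ln\gamma\,\ln\ln\gamma).$$
The worst-case ratio of the replay rule, which does not know $\gamma$, satisfies the same estimate. $\square$

### 4.3 Comparison with the latest policy

**Proposition 3.** Let $d_k=m(k+1)$ for an integer $m\ge1$, and apply $u_k=h_{d_k}(x_k)$.

(i) If $\gamma\ge6m$, some plant in $\mathcal P(\gamma\mathbb I)$ and some $x_0$ give $J\ge2^{\gamma/(6m)-3}\,V_\infty(x_0)>0$.

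(ii) If $\alpha(s)\ge9m\,s\ln s$ for all large $s$, some plant in $\mathcal P(\alpha)$ and some $x_0$ give $\sigma(x_k)=2^k\sigma(x_0)\to\infty$. $\square$

In the fixed-horizon estimates of Grüne et al. (2010), one-step and multistep feedback differ by a logarithmic factor in the horizon. Online, the choice among the same stored policies separates exponential from quasi-polynomial cost, and divergence from global stability.

## 5 Illustrative Examples

The table applies Theorem 2 and Corollary 1 to four classes.

| $\alpha(s)$ for large $s$ | $m^*(\alpha)$ | Consequence |
|---|---|---|
| $\gamma s$ | $0$ | Every positive rate suffices. |
| $s\ln^2s$ | $0$ | Every positive rate suffices. |
| $s\,e^{3\sqrt{\ln s}}$ | $e^{9/8}-1\approx2.08$ | Three backups per period suffice; two do not. |
| $s+s^2$ | $\infty$ | No finite rate suffices, but $d_k=\Theta(k^2)$ does. |

In the second class, Proposition 3 shows that the latest policy fails on some plant for every schedule $d_k=m(k+1)$. The replay rule succeeds even with one backup every thousand periods.

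The last class arises with input saturation. For $x_{k+1}=x_k+u_k$, $|u_k|\le1$ and $\ell=\sigma=|x|$, we have $V_\infty(x)\le|x|+x^2$. This particular plant is easy to control, but its bound does not by itself ensure online stability. To see this, take $d_k=m(k+1)$, $q=1+m$ and $s_k=q^2(k+1)$. The sum in (3) has at most $q(k+1)$ terms, each at most $q^3(k+1)$, so it is at most $s_k^2$. By Proposition 1, any algorithm can be made to drift away linearly by a plant with the same bound.

## 6 Concluding remarks

For plants described by a stabilizability and detectability bound, a scalar recursion determines the critical rate of backups for global stabilization. When $\alpha-\mathbb I\in\mathcal K_\infty$, a scalar equation determines the minimax cost. Ordinary VI meets both limits, provided the right stored policy is applied.

Theorem 2 does not decide the case $m=m^*$, and the stochastic result concerns almost sure behaviour, not expected cost. Backups are exact and cover the whole state space. The plants of Proposition 1 have finite but unbounded input sets, so additional structure, such as convexity or a fixed number of inputs, may lower the critical rate.

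## 7 Proofs

### 7.1 Proof of Proposition 1

We hide, at each time $k$, a path to the origin that is one step too long to be discovered.

**The plant.** Choose positive integers $M_k$ with $\sum_k(d_k^2+1)/M_k\le\varepsilon$. Write $[k,i]$ for the point $(k+1,i)\in\mathbb R^2$, and call $i$ its *label*. Level $0$ consists of $x_0:=[0,0]$. Level $k+1$ consists of the states $[k+1,i]$ with $i\in\{0,\dots,M_k\}$.

Let $\sigma\geq0$ be continuous, zero at the origin and equal to $s_k$ on level $k$. Put $\ell(x,u):=\sigma(x)$. The inputs on level $k$ are $0,\dots,2M_k$. All other states, including the origin, have the single input $-1$, which leads to the origin.

Draw the following independently, for all $k\geq 0$:

- *marks* $z_k^1,\dots,z_k^{d_k}$, uniform on $\{1,\dots,M_k\}$;
- *keys* $\xi_k^1,\dots,\xi_k^{d_k+1}$, uniform on $\{M_k+1,\dots,2M_k\}$.

The *rank* of $[k,i]$ is the least $r$ with $i=z_{k-1}^r$. If there is none, or if $k=0$, the state is *unmarked* and has rank $d_k+1$. From a state of level $k$ and rank $r$, the dynamics $f$ are as follows:

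- the input $\xi_k^r$ leads to $[k+1,z_k^{r-1}]$ if $r\ge2$, and to the origin if $r=1$;
- an input $u\le M_k$ outside $\{z_k^1,\dots,z_k^{d_k}\}$ leads to $[k+1,u]$;
- every other input leads to $[k+1,0]$.

The appropriate key lowers the rank. A state of level $k$ can thus reach the origin in at most $d_k+1$ steps, at cost at most $\alpha(s_k)$ by (3). Every realization belongs to $\mathcal P(\alpha)$, and only $f$ depends on the draw.

**A simulated run.** Let $\mathcal F_j$ be generated by the seed and by all marks and keys with superscript at most $j$. Define $f_j$ like $f$, with two changes. The first rule is used only at states of rank at most $j$. The second rule excludes only the marks $z_k^r$ with $r<j$. Then $f_j$ is $\mathcal F_j$-measurable, and $f_j=f$ on every level $k$ with $d_k<j$.

Run the algorithm, answering its $j$-th query $W_j$ with the dynamics $f_j$. Move the state to $[k+1,u_k]$ if $u_k\le M_k$ and $u_k\notin\{z_k^1,\dots,z_k^{d_k}\}$, and to $[k+1,0]$ otherwise. All states of this run are unmarked. By induction on the order of events, $W_j$ is $\mathcal F_{j-1}$-measurable, and $u_k$ and $x_{k+1}$ are $\mathcal F_{d_k}$-measurable.

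For $j\le d_k$, let
$$A_k^j:=\{0,\dots,M_k\}\setminus\{z_k^r:r<j\},$$
and let $y_k^j$ be the least minimizer of $i\mapsto W_j([k+1,i])$ over $A_k^j$. It is $\mathcal F_{j-1}$-measurable. Call $k$ *bad* if one of the following occurs:

(a) two of the marks $z_k^r$ coincide;

(b) $y_k^j=z_k^r$ for some $j\le r\le d_k$;

(c) $u_k=\xi_k^{d_k+1}$.

There are $d_k^2+1$ equalities in this list. In each, one side is uniform on $M_k$ values and independent of the other. Hence, with probability at least $1-\varepsilon$, no $k$ is bad.

**If no $k$ is bad, the simulated run is the true run.** We first check that $f$ and $f_j$ give the same answer to $W_j$. Only states on levels $k$ with $j\le d_k$ need attention.

If such a state has rank $r\le j$, its key $\xi_k^r$ has the same successor under $f$ and $f_j$. Set that input aside. Under both dynamics, all remaining inputs lead to labels in $A_k^j$. For the key of a state of rank $r>j$, this follows from $r-1\ge j$ and the failure of (a).

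Since (b) fails, the input $y_k^j$ leads to the label $y_k^j$ under both dynamics. An input $u<y_k^j$ leads to a label in $A_k^j$ equal to $u$ or $0$, where $W_j$ is strictly larger. So the remaining inputs have the same minimum value and the same least minimizer under $f$ and $f_j$. The two answers coincide.

Since (c) fails, the simulated transitions are also those of $f$. The runs agree by induction, and $x_k$ lies on level $k$ for all $k$. By Fubini's theorem, some fixed realization of the marks and keys has this property with probability at least $1-\varepsilon$ over the seed. $\blacksquare$

**Remark.** Continuous dynamics can be arranged. Replace each level state by a closed disc of radius $1/3$ with the same cost, inputs and successors, and allow the input $-1$ exactly outside the open discs. The graph of $\mathcal U$ is closed and $f$ is locally constant on it, so $f$ extends continuously. The answers on a disc are determined by the query and the answer at its centre, so the proof is unchanged.

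### 7.2 Proof of Proposition 2

Let
$$S_j:=\sum_{k=k_j}^{k_{j+1}-1}\ell(x_k,u_k)+V_0(x_{k_{j+1}}).$$
By (1), the quantity $\sum_{k=k_j}^{k_j+i-1}\ell(x_k,u_k)+V_{n_j-i}(x_{k_j+i})$ equals $v_j$ throughout the epoch. With (2), this gives $S_j\le v_j$.

For a stochastic plant the same quantity is a martingale in $i$. Conditionally on the history up to $k_j$, optional stopping gives $\mathbb ES_j\le v_j$. Hence $\mathbb P(S_j>j^2v_j)\le j^{-2}$. By the Borel–Cantelli lemma, almost surely $S_j\le j^2v_j$ for all large $j$.

There are $\lceil n_j/j\rceil$ integers in the interval $((1-1/j)n_j,\,n_j]$. Suppose that the second inequality in (4) fails at all of them. Then the epoch has length $n_j$, and $\ell\ge V_0$ gives $S_j>j^2v_j$. Therefore, whenever $S_j\le j^2v_j$, the epoch ends with (4) satisfied, and (5) follows from (2). $\blacksquare$

### 7.3 Proof of Theorem 1

We begin with two facts about (8). Note that $D$ is nondecreasing and $D(t_j)\to\infty$.

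First, each map $B_j\mapsto B_{j+1}$ is an increasing bijection of $\mathbb R_{\ge0}$. Solutions are therefore ordered, and one passes through any given value at any given index.

Second, *every solution either tends to zero or increases to infinity*. Indeed, $B_{j+1}\le B_j$ implies $B_{j+2}\le B_{j+1}$, and a bounded solution tends to zero.

We also divide time into blocks. Put
$$K_0:=0,\qquad N_j:=d_{K_j},\qquad K_{j+1}:=K_j+N_j,$$
and let $I_0:=\{0\}$ and $I_j:=\{K_{j-1}+1,\dots,K_j\}$ for $j\geq1$. Since the schedule is nondecreasing,
$$k\in I_j\quad\Longrightarrow\quad d_k\le N_j\ \text{ and }\ \{k,\dots,k+d_k\}\subseteq I_j\cup I_{j+1}.\tag{10}$$

**Item (i).** Choose $\theta>1$ and an integer $j_0$ such that $(1-1/j)d_k\ge\theta D(k+1)$ whenever $j>j_0$ and $k\ge j_0$. Put $\tau_j:=k_j+1\ge j$. For $j>j_0$,
$$\tau_{j+1}\ge\tau_j+\theta D(\tau_j),\qquad n_j\ge D(\tau_j).$$
Let $\mu(t):=D(t)/t$ and $\lambda:=(1+\theta\mu(1))/(1+\mu(1))>1$. Since $\mu$ is nondecreasing, $1+\theta\mu(t)\ge\lambda(1+\mu(t))$ for all $t\ge1$. Induction gives $\tau_{j_0+i}\ge\lambda^{i-1}t_i$, and so
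$$n_{j_0+i}\ge\lambda^{i-1}D(t_i)\qquad\text{for all }i\ge1.\tag{11}$$
Hence there is $j_1>j_0$, independent of the plant and the trajectory, such that $j^3/n_j\le1/D(t_{j-j_0})$ for $j\ge j_1$.

Set $c_j:=j^3$ for $j<j_1$ and $c_j:=1/D(t_{j-j_0})$ for $j\ge j_1$. Define $\chi_1:=\mathbb I$ and $\chi_{j+1}:=c_j\,\alpha\circ\chi_j$. These are $\mathcal K_\infty$ functions. From index $j_1$ on they follow (8), so they tend to zero pointwise. By monotonicity, the convergence is uniform on bounded sets.

By (5), $\sigma(x_{k_j})\le\chi_j(\sigma(x_0))$. If $k$ belongs to epoch $j$, then $k<k_{j+1}\le K_j$ and $\sigma(x_k)\le v_j\le\alpha(\sigma(x_{k_j}))$. Therefore
$$\sigma(x_k)\le\sup\{\alpha(\chi_j(\sigma(x_0))):\ K_j>k\}.$$
The right-hand side is continuous and nondecreasing in $\sigma(x_0)$, and vanishes when $\sigma(x_0)=0$. It is nonincreasing in $k$ and tends to zero. It is thus bounded by a $\mathcal{KL}$ function that depends only on $\alpha$, $D$ and the schedule.

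For a stochastic plant, (11) holds on every trajectory, and almost surely (5) holds for all large $j$. Comparison with a solution of (8) gives $\sigma(x_{k_j})\to0$. By (5) and (11), this convergence is at least geometric. The bound $\alpha(s)=O(s^\eta)$ then makes $\sum_jj^2\alpha(\sigma(x_{k_j}))$ finite. Proposition 2 gives $J<\infty$, and hence $\sigma(x_k)\to0$.

**Item (ii).** Let $(B_j)$ be a solution of (8) that increases to infinity. We have $d_k+1\le D(k+1)$ for all but finitely many $k$. So we can choose $j_0\ge1$ with
$$d_k+1\le\max\{D(k+1),D(t_{j_0})\}\qquad\text{for all }k.$$
If $K_j+1\le t_{j_0+j}$, then $N_j+1\le D(t_{j_0+j})$, and therefore $K_{j+1}+1\le t_{j_0+j+1}$. As $K_0+1=1$, these inequalities hold for all $j$.

Set $s_k:=B_{j_0+j}$ for $k\in I_j$. By (10), for $k\in I_j$,
$$s_k+\dots+s_{k+d_k}\le D(t_{j_0+j})B_{j_0+j+1}=\alpha(s_k).$$
The sequence is compatible and tends to infinity, so Proposition 1 applies. $\blacksquare$

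### 7.4 Proof of Theorem 2

If $m>m^*$, there is $m'<m$ such that $t\mapsto m't$ outruns $\alpha$, and Theorem 1(i) applies. If $m<m^*$, apply Theorem 1(ii) to $t\mapsto m't$ with $m<m'<m^*$.

To prove (9), fix $m>0$ and let $D(t)=mt$ and $L:=\ln(1+m)$. Put $G(y):=\ln\alpha(e^y)-y\ge0$, so that $\kappa_\pm$ are the upper and lower limits of $G(y)^2/y$. With $y_j:=\ln B_j$ and $c_0:=L-\ln m$, recursion (8) becomes
$$y_{j+1}=y_j+G(y_j)-jL+c_0.\tag{12}$$

*If $8L>\kappa_+$, then $D$ outruns $\alpha$.* Otherwise some solution of (12) increases to infinity. Choose $c>0$ and $L'<L$ with $\kappa_+<c^2<8L'$. For large $j$, put $a_j:=\sqrt{y_j}$. Then, eventually,
$$0<y_{j+1}-y_j\le ca_j-L'j,\qquad a_{j+1}-a_j\le\frac{y_{j+1}-y_j}{2a_j}\le\frac c2-\frac{L'j}{2a_j}.$$
These inequalities show that $\omega:=\limsup_j a_j/j$ is positive and finite. By the Stolz–Cesàro inequality,
$$\omega\le\limsup_j\,(a_{j+1}-a_j)\le\frac c2-\frac{L'}{2\omega}.$$
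Hence $c\ge2\omega+L'/\omega\ge\sqrt{8L'}$, a contradiction.

*If $8L<\kappa_-$, then $D$ does not outrun $\alpha$.* Choose $c>0$ with $8L<c^2<\kappa_-$, and put $\underline y_j:=c^2j^2/16$. For all large $j$,
$$G(\underline y_j)-jL+c_0\ \ge\ \Big(\frac{c^2}4-L\Big)j+c_0\ \ge\ \frac{c^2}{16}(2j+1)=\underline y_{j+1}-\underline y_j.$$
The map $y\mapsto y+G(y)$ is increasing. The solution that equals $\underline y_j$ at a sufficiently large index therefore stays above $(\underline y_j)$ and diverges.

These two statements give (9). $\blacksquare$

### 7.5 Proof of Corollary 1

We have $\ln\alpha(e^y)=py+O(1)$ as $y\to\infty$.

Let $r\ge p$. Take $D(t)=ct^p$, with $c>0$ so small that $\liminf_k d_k/D(k+1)>1$. The numbers $a_j:=\ln t_j+(\ln c)/(p-1)$ satisfy $a_{j+1}\ge pa_j$ and are eventually positive. So $\ln D(t_j)\ge c'p^j$ for some $c'>0$ and all large $j$. If a solution of (8) diverged, $y_j:=\ln B_j$ would eventually satisfy
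$$\frac{y_{j+1}}{p^{j+1}}\le\frac{y_j}{p^j}-\frac{c'}{2p}.$$
This would make $y_j$ eventually negative, which is impossible. Thus $D$ outruns $\alpha$, and Theorem 1(i) applies.

Let $r<p$. Take $D(t)=t^\rho$ with $\max\{1,r\}<\rho<p$. From $t_{j+1}\le2t_j^\rho$ we get $\ln D(t_j)\le C\rho^j$ for some $C$. For large $A$, the sequence $\underline y_j:=A\rho^j$ satisfies
$$\ln\alpha(e^{\underline y_j})-\ln D(t_j)\ge\underline y_{j+1}\qquad\text{for all }j\geq1.$$
The solution of (8) starting at $e^{\underline y_1}$ diverges, and Theorem 1(ii) applies. $\blacksquare$

### 7.6 Proof of Theorem 3

**Existence.** Let $g:=\alpha-\mathbb I$. For an integer $H\ge1$ and $c\ge0$, set $b_k:=c$ for $k\ge H$. For $k<H$, define backwards
$$b_k:=g^{-1}(b_{k+1}+\dots+b_{k+d_k}).$$
Then $b_0$ is a $\mathcal K_\infty$ function of $c$, so we can choose $c$ with $b_0=\alpha^{-1}(v)$. Since $b_{k+1}\le g(b_k)$ for $k<H$, we have $b_k\le g^{(k)}(\alpha^{-1}(v))$ for $k\le H$. As $H\to\infty$, a diagonal subsequence converges in every coordinate. Each equation in (6) involves finitely many coordinates, so the limit is a budget.

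**Lower bound.** A budget is compatible, and the initial state in Proposition 1 satisfies $V_\infty(x_0)\le\alpha(b_0)=v$. Hence $\Phi(v)\ge(1-\varepsilon)\sum_kb_k$ for every $\varepsilon\in(0,1)$.

**Upper bound.** Along the closed loop, put $\ell_k:=\ell(x_k,u_k)$ and
$$Q_k^n:=V_n(x_k)-(b_k+\dots+b_{k+n}),\qquad P_k:=\min_{0\le n\le d_k}Q_k^n.$$
Rule (7) minimizes $Q_k^n$ over $1\le n\le d_k$. We show by induction that $P_k\le0$. Initially, $P_0\le V_{d_0}(x_0)-v\le0$.

Suppose that $P_k\le0$. If $n=0$ attains $P_k$, then $V_0(x_k)\le b_k$. By (2), (6) and the monotonicity of $g$,
$$Q_k^{d_k}\le\alpha(V_0(x_k))-\alpha(b_k)\le V_0(x_k)-b_k=Q_k^0.$$
So the minimum is always attained at some $n\ge1$, and $P_k=Q_k^{\nu_k}$. By (1),
$$P_{k+1}\le Q_{k+1}^{\nu_k-1}=P_k-\ell_k+b_k.\tag{13}$$
Since $P_k\le Q_k^0\le\ell_k-b_k$, this gives $P_{k+1}\le0$.

From $Q_k^{\nu_k}\le0$ and (6), we obtain $\sigma(x_k)\le V_{\nu_k}(x_k)\le\alpha(b_k)$. Finally, $-P_H\le b_H+\dots+b_{H+d_H}$ for every $H$. Summing (13) gives
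$$\sum_{k<H}\ell_k\le P_0-P_H+\sum_{k<H}b_k\le\sum_{k=0}^{H+d_H}b_k.$$
Thus $J\le\sum_kb_k$ whenever $V_{d_0}(x_0)\le v$, and in particular whenever $V_\infty(x_0)\le v$. $\blacksquare$

### 7.7 Proof of Theorem 4

Put $q:=1+m$, $L:=\ln q$ and $\Lambda:=\ln\gamma$.

**Lower bound.** The blocks of Section 7.3 satisfy $K_j=q^j-1$ and $N_j+1\le q^{j+1}$. Let $H:=\lfloor\Lambda/L\rfloor$ and $C_j:=\gamma^jq^{-j(j+1)/2}$. Set $s_k:=C_j$ on $I_j$ for $j\le H$, and $s_k:=0$ afterwards.

For $j<H$ we have $C_{j+1}\ge C_j$. By (10), the sum in (3) for $k\in I_j$ is at most $q^{j+1}C_{j+1}=\gamma C_j$. For $k\in I_H$, it is at most $|I_H|C_H\le q^HC_H\le\gamma C_H$. The sequence is therefore compatible. Proposition 1, with $V_\infty(x_0)\le\gamma$, gives
$$\ln R\ge\ln(C_H/\gamma)=\frac{\Lambda^2}{2L}-O(\Lambda).$$

**Upper bound.** Under the replay rule, $\tau_j=k_j+1$ satisfies $n_j=m\tau_j$ and $\tau_{j+1}\ge q(1-1/j)\tau_j$. Starting from $\tau_2\ge1$, we get $\tau_j\ge q^{j-2}/(j-1)$ for $j\ge2$. So $n_j\ge q^{j-2}/j$ for all $j\ge1$. By (2) and (5),
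$$v_1\le V_\infty(x_0),\qquad v_{j+1}\le\gamma j^4q^{2-j}\,v_j.$$
The factor on the right is at most $1/2$ for all $j\ge H'$, with $H'=O(\Lambda)$. For $j\le H'$,
$$\sum_{i<j}\ln\big(\gamma i^4q^{2-i}\big)\le\sum_{i<j}(\Lambda-iL)+O(\Lambda\ln\Lambda)\le\frac{\Lambda^2}{2L}+O(\Lambda\ln\Lambda).$$
Since $J\le\sum_jv_j\le(H'+1)\max_{j\le H'}v_j$, the claimed bound holds for the replay rule, and hence for $R$. $\blacksquare$

### 7.8 Proof of Proposition 3

As in the counterexamples of Grüne (2009), we make it attractive to push a cost beyond the horizon. Let $s_k:=2^ks_0$ with $s_0>0$. Let $H$ be a nonnegative integer or $\infty$, and suppose that
$$\alpha(s_k/d_k)\ge6s_k\qquad\text{for all integers }0\le k\le H.\tag{14}$$

Take $\ell=\sigma$, and states $e_k$ of cost $s_k$ for these $k$. At $e_k$ the inputs are:

- *continue*, available if $k<H$, which leads to $e_{k+1}$;
- *exit*, which leads through $d_k-1$ states of cost $s_k/d_k$, then one state of cost $4s_k$, and then to the origin.

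Place these states at distinct points of $\mathbb R^2$, with $\sigma=|\cdot|$. Send all other points, including the origin, to the origin. The state $e_k$ and the states on its exit path have $\sigma\ge s_k/d_k$ and $V_\infty\le6s_k$. By (14), the plant belongs to $\mathcal P(\alpha)$.

Over $d_k+1$ stages from $e_k$, exiting costs at least $5s_k$. If $k<H$, continuing and then exiting costs
$$s_k+s_{k+1}+(d_k-1)\frac{s_{k+1}}{d_{k+1}}<5s_k.$$
So $h_{d_k}$ continues, and $x_0=e_0$ gives $x_k=e_k$ for all $k\le H$.

For (i), take $H=\lfloor\gamma/(6m)\rfloor-1$, which ensures (14). Then $J\ge5s_H$ and $V_\infty(e_0)\le6s_0$. The ratio is at least $2^{H-1}\ge2^{\gamma/(6m)-3}$.

For (ii), take $H=\infty$. For large $s_0$, all the numbers $s_k/d_k$ are large, and (14) follows from
$$\ln s_0+k\ln2-\ln(m(k+1))\ge\tfrac23(k+1).$$
Since $\ln2>2/3$, this holds for every $k$ once $s_0$ is large enough. $\blacksquare$
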